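# The Computational Threshold of Multi-Index Models on Fixed Incoherent Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian covariates, spectral methods weakly recover a multi-index model once $n/d$ exceeds a constant $\alpha_c$. We find the threshold when the covariates form a fixed matrix, and prove that no low-degree estimator improves on it. For an incoherent, balanced design, $n/d$ is replaced by the top eigenvalue $\alpha$ of the matrix $(\langle x_i,x_j\rangle^2)_{i\ne j}$. If $\alpha<\alpha_c$ and the labels carry a vanishing amount of noise, all estimators of low degree in the labels fail, however they depend on the design. For dense designs this holds up to degree $n^{c}$, while for $\alpha>\alpha_c$ linearized message passing succeeds in $O(\log n)$ steps. This proves the low-degree form of the threshold conjectured for orthogonally invariant designs, without using invariance. The bounds allow a different channel for each sample and a polynomially growing number of indices. The lower bound comes from an explicit dual certificate, which we control by a new estimate on large graph sums of a deterministic matrix.

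## 1 Introduction

In a multi-index model, each label depends on its covariate through $p$ unknown linear forms:
$$y_i\sim \mathsf P(\cdot\mid W^Tx_i),\qquad W\in\mathbb R^{d\times p},\quad i\in[n].$$
Phase retrieval and two-layer networks are standard examples. Write $z=W^Tx$. When $\mathbb E[z\mid y]=0$, even finding a direction correlated with $W$ is difficult. For Gaussian covariates, Troiani et al. [2] showed that message passing starts to amplify side information at $n/d=\alpha_c$, where
$$\alpha_c^{-1}=\|\mathcal F_0\|,\qquad \mathcal F_0(M)=\mathbb E[G(y)MG(y)],\qquad G(y)=\mathbb E[zz^T-I\mid y].\tag{1.1}$$
Defilippis, Dandi, Mergny, Krzakala and Loureiro [1] constructed spectral methods designed to reach $\alpha_c$ without side information.

These methods are known to be optimal only relative to first-order and spectral algorithms, and the theory relies on the randomness of the covariates. An algorithm, however, is given one design matrix. That matrix may be highly structured, and the algorithm may exploit the structure. We therefore ask:

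> *For a given design, when can the indices be recovered efficiently, and can another method beat the spectral one?*

**Main contributions.** We answer this within the low-degree framework, for Gaussian weights and deterministic incoherent designs. The answer is governed by the growth rate $\rho$ of an explicit transfer operator. For unit covariates and a common channel,
$$\rho=\lambda_{\max}(B)/\alpha_c,\qquad B_{ij}=\langle x_i,x_j\rangle^2\,1_{i\neq j}.$$

1. Our main result, Theorem 3.1, is hardness for $\rho<1$. It covers every sum of arbitrary functions of $\mu^{-c}$ labels at a time, where $\mu$ is the coherence of the design. The dependence on the design is unrestricted.
2. For $\rho>1$, an efficient estimator of logarithmic degree succeeds (Theorem 3.2). The threshold is therefore sharp within this class. The proof also locates the outliers of the asymmetric operator of [1] (Theorem 3.3).
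3. Both sides hold for a general Gaussian latent model. It includes complex measurements, sample-dependent channels, and $p$ as large as a small power of $d$.

**Other related works.** For Gaussian designs, spectral thresholds were established in [5, 6] for $p=1$ and in [1, 3] for commuting $G(y)$. Krzakala, Mergny and Piccolo [4] removed the commutativity assumption for fixed $p$ and proved optimality among matrix-valued spectral methods.

For orthogonally invariant designs and $p=1$, Maillard et al. predicted the threshold [7] and the linearized operator [8]. Zhang, Ji, Venkataramanan and Mondelli [9] proved that a spectral method attains this threshold. They record its computational optimality as a conjecture and leave deterministic designs open. Universality results for structured matrices [10, 11, 12] control a fixed number of iterations or diagrams of fixed size. Our use of Mehler's formula follows Dudeja and Bakhshizadeh [10].

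Low-degree estimation bounds were introduced in [13]. Sharp results are known for spiked Wigner and related models with conditionally independent matrix entries [14, 15, 16]. For Gaussian multi-index models, low-degree bounds give the sample complexity exponent [18]. We use the coordinate degree studied in [17], and take the idea of a dual certificate from Sohn and Wein [14]. In our setting the matrix supplies no randomness to expand in, so the certificate must be built differently. Our recursion is of Kirkwood–Salzburg type [24], our graph estimate refines the operator method of Mingo and Speicher [19], and our separation of signal from bulk is in the spirit of [22].

## 2 Setting and Notations

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The absolute constant $\kappa$ is chosen last and is large. Throughout, $n$ is large.

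**The model.** Let $w\sim\mathsf N(0,I_m)$. Sample $i$ has a known deterministic matrix $X_i\in\mathbb R^{p\times m}$ with orthonormal rows, and a known channel $\mathsf P_i$ with values in a Euclidean space. Given $w$, the labels are independent, and
$$z_i=X_iw,\qquad y_i\sim\mathsf P_i(\cdot\mid z_i),\qquad\text{with the assumption }\ \mathbb E[z_i\mid y_i]=0 .$$
The multi-index model is the case $w=\mathrm{vec}(W)$ and $X_i=I_p\otimes x_i^T/\|x_i\|$, with $\|x_i\|$ absorbed into $\mathsf P_i$.

Let $\mathsf Q_i$ be the law of $y_i$, and let $X\in\mathbb R^{np\times m}$ stack the $X_i$. Set
$$A=XX^T-I,\qquad G_i=\mathbb E[z_iz_i^T-I\mid y_i],\qquad \hat G=\mathrm{diag}(G_1,\dots,G_n),\qquad L=A\hat G .$$
The $p\times p$ blocks of $A$ satisfy $A_{ii}=0$. For unit covariates, $L$ is the asymmetric operator of [1].

**Assumption 2.1** (Incoherence). There are parameters $\Lambda\ge\max(2,p)$ and $\mu$, which may depend on $n$, such that with $N=\Lambda\log n$,
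$$\|A\|\le\Lambda,\qquad \max_{i,j}\|A_{ij}\|\le\mu,\qquad n^{-1/2}\le\mu\le N^{-\kappa}.$$

This assumption is in force throughout.

**The transfer operator.** On $\mathcal H=(\mathbb R^{p\times p})^n$ define
$$(\mathcal BM)_i=\sum_jA_{ij}M_jA_{ij}^T,\qquad(\mathcal FM)_i=\mathbb E[G_iM_iG_i],\qquad\mathcal T=\mathcal B\mathcal F .$$
Both $\mathcal B$ and $\mathcal F$ are symmetric and preserve the blockwise semidefinite order $\preceq$. Write $\mathbf 1=(I_p,\dots,I_p)$. Since $(\mathcal B\mathbf 1)_i=(A^2)_{ii}$, we have $\mathcal B\mathbf 1\preceq\Lambda^2\mathbf 1$.

**Definition 2.2** (Growth rate). Let $\rho\in[1/\Lambda,\Lambda]$. The model has *growth rate at most $\rho$* if $\mathcal T^k\mathbf 1\preceq\Lambda\rho^k\mathbf 1$ for all $k\ge0$. It has *growth rate $\rho$* if also $\langle\mathbf 1,\mathcal T^k\mathbf 1\rangle\ge n\rho^k/\Lambda$ for $k\le N^2$.

**Estimators.** The sign of $w$ need not be identifiable, so the target is $\tau=ww^T-I$. This covers subspace recovery, because $\langle I_p\otimes\hat W\hat W^T,ww^T\rangle=\|\hat W^TW\|_F^2$.

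**Definition 2.3** (Low-degree correlation). An estimator $F(y)\in\mathbb R^{m\times m}$ has *degree at most $D$* if it is a finite sum of bounded measurable functions of at most $D$ labels each, or an $L^2$ limit of such sums. Set
$$\mathrm{Corr}_D=\sup_{\deg F\le D}\frac{\mathbb E\langle F,\tau\rangle}{\sqrt{\mathbb E\|F\|_F^2\;\mathbb E\|\tau\|_F^2}},\qquad\text{where }\ \mathbb E\|\tau\|_F^2=m(m+1).$$

The least mean squared error at degree $D$, divided by that of the zero estimator, is $1-\mathrm{Corr}_D^2$.

## 3 Main Technical Results

### 3.1 Hardness below the threshold

**Theorem 3.1.** Suppose that the growth rate is at most $1-1/\Lambda$, and that
$$\mathsf P_i(\cdot\mid z)\ge\Lambda^{-1}\mathsf Q_i\qquad\text{for all } i,z.\tag{3.1}$$
Then for every $D\le\mu^{-c}$,
$$\mathrm{Corr}_D^2\le\Lambda^C\sqrt\mu\le\mu^{1/4}.$$
If the channels are even, meaning $\mathsf P_i(\cdot\mid z)=\mathsf P_i(\cdot\mid -z)$, then $\mathrm{Corr}_D^2\le\Lambda^C/n$.

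Any channel satisfies (3.1) once each label is redrawn from its marginal with probability $\varepsilon\ge1/\Lambda$. This multiplies $\mathcal T$ by $(1-\varepsilon)^2$. The rate $\varepsilon$ may be a small power of $\mu$, so the noise need not move the threshold. Some noise is natural here, because lattice algorithms can exploit exactly noiseless labels [23].

### 3.2 Recovery above the threshold

Let $h=1+(\sum_{i,j}\|A_{ij}\|^4)^{1/2}$.

**Theorem 3.2.** Suppose that the growth rate is $\rho\ge1+1/\Lambda$. Let $k=\lceil C_1N\rceil$ for a large absolute constant $C_1$, and let
$$F=\rho^{-k}X^T\hat GL^kX .$$
Then $\mathbb E\langle F,\tau\rangle\ge\Lambda^{-C}n$ and $\mathbb E\|F\|_F^2\le\Lambda^Ch^2$. Hence
$$\mathrm{Corr}_{k+1}\ge\Lambda^{-C}\frac{n}{mh}.$$
Moreover, if $\hat w=F\xi$ with $\xi\sim\mathsf N(0,I_m)$ independent, then for $t\in(0,1)$,
$$\mathbb P\left(\frac{|\langle\hat w,w\rangle|}{\|\hat w\|\|w\|}\le t\,\Lambda^{-C}\frac n{mh}\right)\le2\sqrt t+o(1).$$

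Computing $\hat w$ amounts to $k$ steps of linearized message passing from a random start. When $\Lambda$, $h$ and $m/n$ are bounded, its overlap is bounded away from zero in probability. We call this weak recovery.

The factor $1/h$ is necessary. A direct sum of $r$ copies of an even model has $h\asymp\sqrt r$. Its $r$ signs are unidentifiable, so every estimator has correlation $O(r^{-1/2})$.

**Theorem 3.3.** Suppose that the growth rate is at most $\rho$, and let $\Omega=\{\lambda\in\mathbb C:|\lambda|\ge\sqrt\rho\,(1+1/\Lambda)\}$. With probability at least $1-1/n$:

1. No $\lambda\in\Omega$ with $\|(\lambda-\mathcal T)^{-1}\|\le N$ is an eigenvalue of $L$.
2. If this resolvent bound holds on the boundary of a closed disc contained in $\Omega$, then $L$ and $\mathcal T$ have the same number of eigenvalues in that disc.

### 3.3 The threshold for multi-index models

**Corollary 3.4.** Fix $p$ and a channel with $\mathbb E[z\mid y]=0$ and $\alpha_c<\infty$. Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors with $n\asymp d$, $\|X\|=O(1)$ and
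$$\max_{i\ne j}|\langle x_i,x_j\rangle|\le\mu,\qquad n^{-1/2}\le\mu\le(\log n)^{-2\kappa}.$$
Suppose that the design is *balanced*: some $b\in\mathbb R^n$ with $1\le b_i\le O(1)$ satisfies $(Bb)_i=\alpha_n(1+o(\log^{-2}n))b_i$ uniformly in $i$, with $\alpha_n\to\alpha$. Then $\lambda_{\max}(B)\to\alpha$, and:

1. If $\alpha<\alpha_c$ and labels are redrawn with probability $\varepsilon_n\ge\mu^{1/(2\kappa)}$, then $\mathrm{Corr}_D\to0$ for all $D\le\mu^{-c}$.
2. If $\alpha>\alpha_c$ and $\sum_{i\ne j}\langle x_i,x_j\rangle^4=O(1)$, then $\hat w$ achieves weak recovery, and $\liminf\mathrm{Corr}_D>0$ for some $D=O(\log n)$. This holds without redrawing, and also for any $\varepsilon_n\to0$.

*Proof.* The limit of $\lambda_{\max}(B)$ follows from the Collatz–Wielandt formula. Here $\mathcal T=B\otimes\mathcal F_0$, up to the factor $(1-\varepsilon_n)^2$.

The symmetric, completely positive map $\mathcal F_0$ attains its norm at a semidefinite eigenvector $M$ with $\|M\|_F=1$, so $M\preceq I$. Therefore $\langle I,\mathcal F_0^kI\rangle\ge\alpha_c^{-k}$. Also $\mathcal F_0^kI\preceq\sqrt p\,\alpha_c^{-k}I$.

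Comparing the all-ones vector with $b$ now verifies Definition 2.2. For part 1, apply Theorem 3.1 with $\Lambda=\mu^{-1/(2\kappa)}$. For part 2, apply Theorem 3.2 with a large constant $\Lambda$. ∎

In this setting $\mathcal T$ is symmetric. Theorem 3.3 then says that, outside any fixed disc of radius larger than $\sqrt{\alpha/\alpha_c}$, the eigenvalues of $L$ track those of $B\otimes\mathcal F_0$. Above the threshold, the rightmost one tends to $\alpha/\alpha_c$. These are the radius and outlier predicted for Gaussian designs in [1, Conjecture 3.5].

### 3.4 Idea of the proofs

For hardness, we construct a matrix of small $L^2$ norm that has almost the same correlation as $\tau$ with every low-degree function.

Mehler's formula writes these correlations as a sum over graphs. Each term is computed under a law in which the labels on the graph have been redrawn. By (3.1), that law has a bounded density with respect to the true law. Using this density at every vertex would lose a constant factor per vertex, and with it the sharp threshold.

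We therefore use it only where the graph does not look like a path, and correct the resulting error recursively. In the second moment, long doubled paths then contribute powers of $\mathcal T$, and the remaining vertices cost powers of $\mu$. Appendix A proves the graph estimate, Appendix B builds the certificate, and Appendix C analyzes the algorithm.

## 4 Examples

**Tight frames.** For a unit-norm tight frame, every row of $B$ sums to $n/d-1$. Under the other hypotheses of Corollary 3.4, the threshold is $n/d=1+\alpha_c$. This includes all equiangular tight frames with $n\asymp d$. By the Welch bound, every design has $\lambda_{\max}(B)\ge n/d-1$. Tight frames thus need the most samples.

**Gaussian and orthogonally invariant designs.** Take an even channel, and a design with bounded spectrum whose Gram matrix $K$ has trace $n(1+o(1))$. By standard concentration, $K$ and $K^2$ are entrywise within $O(\sqrt{\log n/n})$ of multiples of the identity, and $h$ is bounded in probability.

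The block $\mathcal F_i$ is Lipschitz in $\|x_i\|$ near $1$, since its derivative is an expectation of products of conditional Gaussian moments. Our theorems therefore apply conditionally on the design, with
$$\rho=\big(n^{-1}\mathrm{Tr}K^2-1\big)/\alpha_c+o(1).$$
For Gaussian covariates this gives $n/d=\alpha_c$. For $p=1$ it gives the threshold in [9, (4.15)], whose conjectured optimality now holds among low-degree estimators under (3.1).

**Coded diffraction patterns.** Identify $\mathbb C$ with $\mathbb R^2$. Take $r$ masks with independent uniform phases and a channel that depends only on $|z|$. Then $\mathcal T\mathbf 1=(r-1)\nu\mathbf 1$, where $\nu=\mathrm{Var}(\mathbb E[|z|^2\mid y])$ for a standard complex Gaussian $z$. Again $\mu=O(\sqrt{\log n/n})$ and $h$ is bounded in probability. The threshold is $(r-1)\nu=1$.

**Many indices.** Take uniform unit covariates and $y=\|z\|^2/p$, with a fixed redrawing rate $\varepsilon\in(0,1)$ and $p\le d^{c'}$ for a small $c'$. Let $n$ be a fixed multiple of $pd/(2(1-\varepsilon)^2)$. As that multiple crosses $1$, the low-degree correlation jumps from $O(p^Cn^{-1/2})$ to $\Omega(p^{-C})$.

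## 5 Conclusion and Perspectives

On a balanced incoherent design, a single number computed from pairwise inner products decides whether low-degree weak recovery is possible. Other structure in the design does not lower the threshold.

The lower bound concerns low-degree estimators, and is evidence rather than proof of hardness for all polynomial-time algorithms. Our arguments use Gaussian weights, and hardness uses (3.1). The critical case $\rho=1$, unbalanced designs and the optimal overlap above the threshold are not treated here.

## A Graph Sums of an Incoherent Matrix

### A.1 The scalar estimate

An $n\times n$ matrix is *light* if it has zero diagonal, operator norm at most $1$, and entries at most $\mu$ in modulus. It is *heavy* if its absolute row and column sums are at most $1$ and its entries are at most $\mu^2$ in modulus.

**Definition A.1.** A *network* is a connected multigraph with light edges, of order 1, and heavy edges, of order 2. Only heavy edges may be loops, and degrees count edges with their order. There is a root with exactly two edges, both light. "Vertex" will mean non-root vertex. A set of $J\ge1$ vertices, containing the neighbors of the root, is *marked*. We require:

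- (N1) No light edge is a bridge.
- (N2) Every unmarked vertex has degree at least 4.

A *link* is an unmarked vertex of degree 4 with exactly two neighbors, joined to each with total order 2. A *chain* is a maximal path of links. We write $s$ for the total degree of the vertices that are not links. There are at most $s/4$ chains.

**Lemma A.2.** Put unit vectors on the root edges, light or heavy matrices on the other edges according to their type, and functions $[n]\to[-1,1]$ on the vertices. Sum the product of all entries over all assignments of sites in $[n]$ to the vertices. The result has modulus at most $\mu^g$, for some $g\ge(cs-J)_+$. If all marked vertices have degree at least 4, then also $g\ge1$.

*Proof.* **Bonds.** Merge all edges between two distinct endpoints into a *bond*, adding orders and multiplying matrices entrywise. A bond of order $k$ away from the root has
$$\text{entries}\le\mu^k,\qquad\text{row and column }\ell^2\text{ norms}\le\mu^{k-1},\qquad\text{operator norm}\le\mu^{(k-2)_+}.\tag{A.1}$$
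For $k\ge2$, the last bound also holds for absolute row and column sums, by Cauchy–Schwarz.

Summing over the site of a link replaces its two bonds by one heavy edge. This preserves (N1) and all other degrees, and non-links remain non-links. So we may assume that there are no links.

**One block.** Decompose the graph of bonds into blocks, that is, maximal 2-connected subgraphs and bridges. Sum out the blocks starting farthest from the root. Each block leaves a weight on its base $v_0$, the point nearest the root. Each loop leaves a weight of size at most $\mu^2$.

Consider a block with $r$ vertices besides $v_0$, and fix the site of $v_0$. If $r=1$, its bond has order $k\ge2$ by (N1), and the weight is at most $\mu^{k-2}$.

If $r\ge2$, use an $st$-numbering [21]. This is an ordering $v_0,\dots,v_r$ in which $v_r$ is adjacent to $v_0$ and each of $v_1,\dots,v_{r-1}$ has both an earlier and a later neighbor. Every 2-connected graph has one, for any prescribed edge $v_0v_r$.

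Introduce $v_1,\dots,v_r$ in order, each with its bonds to earlier points. For $1\le a<r$, sum over the site of $v_a$ when its last neighbor is introduced. We track the $\ell^2$ norm of the partial result, viewed as a function of the sites not yet summed.

At step $a$, let $k_a$ be the total order of the bonds from $v_a$ to earlier points, and let $\mathcal D_a$ be the set of vertices summed. Let $\chi_a=1$ if some bond from $\mathcal D_a$ to $v_a$ has order 1, and $\chi_a=0$ otherwise.

- If $\mathcal D_a=\emptyset$, use the $\ell^2$ bound of (A.1) for one bond and the entry bound for the others.
- Otherwise, use the entry bound for bonds that do not come from $\mathcal D_a$. The remaining bonds $M_u$, $u\in\mathcal D_a$, act through the kernel $\mathcal K(j;(i_u))=\prod_uM_u(i_u,j)$. The matrix $\mathcal K\mathcal K^T$ is the entrywise product of the $M_u^TM_u$. By Schur's inequality, $\|\mathcal K\|$ is at most the operator norm of any one $M_u$ times the largest column norms of the others. Choose that one to have order 1 if possible.

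At step $r$, hold back the bond $v_0v_r$, and use it to sum over the site of $v_r$ by Cauchy–Schwarz. In all cases step $a$ contributes a factor $\mu^{g_a}$, where
$$g_a=k_a-|\mathcal D_a|-1+\chi_a-1_{a=r}\ \ge0 .$$
The two root edges enter only through their $\ell^2$ norms, at the first and last steps of their block.

We have $\sum_a|\mathcal D_a|=r-1$. So the exponent of a block is its total order, minus $2r$, plus $\sum_a\chi_a$. Let $v$ be the number of vertices and $\chi$ the sum of all $\chi_a$. Adding over blocks and loops gives
$$g=(\text{total order})-2v+\chi=1+\chi+\tfrac12\sum_u(\deg u-4).\tag{A.2}$$
This proves the last assertion. Also $g\ge0$, as a sum of nonnegative exponents.

**Counting.** Put $\theta=g+J$. Marked vertices have degree at least 2, so (A.2) gives $\chi+\frac12\sum_u(\deg u-4)_+\le\theta$. Call a vertex *plain* if it is unmarked and has degree 4. The other vertices have total degree $O(\theta)$.

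Assign to each $v_a$ with $1\le a<r$ the bond to its last neighbor, and to $v_r$ the bond to $v_0$. Distinct vertices receive distinct bonds. We count them in four groups.

1. *Order at least 2.* A plain vertex meets at most one such bond, since it is not a link. There are at most $v/2+O(\theta)$ of these.
2. *Order 1 and $a<r$.* Such a bond ends at a vertex counted by $\chi$. There are at most $4\chi+O(\theta)$ of these.
3. *Order 1 and $a=r\ge3$.* There is at most one per block, hence at most $v/3$.
4. *Order 1 and $a=r=2$.* If $v_2$ is plain, the bond $v_1v_2$ has order 1 or 3, since order 2 would leave a light bridge at $v_2$. Then $\chi_2=1$ or $g_2=1$. There are $O(\theta)$ of these.

Thus $v\le5v/6+O(\theta)$, and $s\le4v+O(\theta)=O(g+J)$. ∎

### A.2 Tensor networks

From now on the growth rate is at most $\rho$. A block matrix is *$\theta$-heavy* if every $n\times n$ matrix obtained by fixing the within-block indices is $\theta$ times a heavy matrix.

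**Lemma A.3.** For $k\ge0$, the operator $\mathcal T^k\mathcal B$ is $\Lambda^C\rho^k$-heavy. This remains true if some blocks of the factors $\mathcal F$ are replaced by zero. In particular, $\|\mathcal T^k\|\le\Lambda^C\rho^k$.

*Proof.* Each block $\Psi_{ij}$ of $\mathcal T^k\mathcal B$ is a sum of maps $M\mapsto\mathbb E[YMY^T]$. Its entries are therefore bounded by $\mathrm{Tr}\,\Psi_{ij}(I)$, and deleting terms only decreases this trace. Definition 2.2 gives
$$\sum_j\Psi_{ij}(I)\preceq\Lambda^2(\mathcal T^k\mathbf 1)_i\preceq\Lambda^3\rho^kI,\qquad\Psi_{ij}(I)\preceq\mu^2(\mathcal T^k\mathbf 1)_i\preceq\mu^2\Lambda\rho^kI .$$
The column bounds follow because $\mathcal T^k\mathcal B$ is symmetric. ∎

Now decorate a network as follows. Root edges carry unit vectors. Other light edges carry $A$ or a scalar light matrix. Heavy edges carry $\Lambda^C$-heavy operators on $\mathcal H$. Each vertex carries a tensor that depends on its site and is contracted with the within-block indices of its edges.

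Some links are declared *standard*. A standard link must have four $A$-edges. At site $i$ its tensor must be either zero or $\mathcal F_i=\mathbb E[G_i\otimes G_i]$, acting from one bond to the other.

Let $v_*$ be the number of standard links and $\sigma$ the total degree of the other vertices. Let $\Theta$ be the product, over those other vertices, of the largest entry of their tensors in modulus.

**Lemma A.4.** There are absolute constants $c_0,C_0$ with the following property. If $\sigma\le5s$ and $\mu^{c_0}\le\eta\le(\Lambda v)^{-C_0}$, then the sum of the contraction over *injective* assignments of sites has modulus at most
$$\Theta\,\rho^{v_*}\eta^{\sigma-CJ}.$$
If all marked vertices have degree at least 4, the bound holds with an extra factor $\sqrt\mu$.

*Proof.* By Möbius inversion, the injective sum is a signed sum over permutations of the vertices. Each term is the unrestricted sum for the network in which every cycle of the permutation is merged into one vertex. A term with a light loop vanishes. A merged vertex is marked if it contains a marked vertex, so (N1) and (N2) persist.

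Fix a permutation, and let $t$ be the total degree of the vertices it moves. Let $s'$ be the value of $s$ after merging. Merged vertices are not links, so $s'\ge t$. A non-link can become a link only if it is adjacent to a moved vertex, so $s'\ge s-4t$. Hence $\sigma+t\le26s'$.

Keep as standard only the links that are neither moved nor adjacent to a moved vertex. By Lemma A.3, a maximal run of $k$ of them contracts to a $\Lambda^C\rho^k$-heavy edge. Here we use that $\mathcal B$ and $\mathcal F$ commute with exchanging the two indices.

The remaining vertices have total degree $O(s')$. Sum over their within-block indices and apply Lemma A.2. The term is at most
$$\Theta\rho^{v_*}\Lambda^{Cs'}\mu^g,\qquad g\ge(cs'-J)_+ .$$
For small $c_0$ we have $\mu^{g/2}\le\eta^{27s'-CJ}$, and for large $C_0$ we have $\Lambda^{Cs'}\eta^{s'}\le1$. So the term is at most $\Theta\rho^{v_*}\eta^{\sigma+t-CJ}\mu^{g/2}$.

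At most $v^r$ permutations move exactly $r$ vertices, and these have $t\ge r$. Since $\sum_r(v\eta)^r\le2$, the first claim follows. The second follows from $g\ge1$. ∎

### A.3 Mehler's formula

Let $\mathbb E_0$ denote expectation when the pairs $(z_i,y_i)$ are independent, each with its true law. Let $H_k(z)$ be the $k$-th Hermite tensor. By hypercontractivity, its entries have $L^q$ norm at most $(q-1)^{k/2}\sqrt{k!}$. Hölder's and Jensen's inequalities then give:

**(M)** A product of entries of Hermite tensors, or of their conditional expectations given the labels, with total degree $k$, has absolute mean at most $(k+1)^{Ck}$.

A *graph* $\gamma$ is a loopless multigraph with vertex set $V(\gamma)\subset[n]$ and no isolated vertex. Put $A_{ij}$ on its edges and $H_{\deg i}(z_i)$ on its vertices, contract, and divide by the product of the factorials of the edge multiplicities. Call the result $\psi_\gamma(z)$.

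A *legged graph* also has two ordered half-edges, at vertices $i$ and $j$ that may coincide. Legs count in the degrees and leave two indices free. In this case $\psi_\gamma$ is an $np\times np$ matrix supported on block $(i,j)$.

**Lemma A.5** (Mehler–Kibble expansion [20]). Let $|S|\le\mu^{-1/4}$, and let $f$ be a function of $(z_i,y_i)_{i\in S}$ with $\mathbb E_0f^2<\infty$. Then
$$\mathbb Ef=\sum_{\gamma}\mathbb E_0[f\psi_\gamma],\qquad \mathbb E[f\tau]=X^T\sum_{\gamma\text{ legged}}\mathbb E_0[f\psi_\gamma]\,X,$$
where $V(\gamma)\subset S$, and $f$ is bounded in the second formula. In either sum, the $L^4$ norms of the $\psi_\gamma$ with $e$ edges add up to at most $n2^{-e}$.

*Proof.* A product of Hermite polynomials in distinct scalar variables, of total degree $2e$, has $L^4$ norm at most $3^e\sqrt{(2e)!}\le6^ee!$. The absolute coefficients of these products add up to at most $(p^2|S|^2\mu/2)^e/e!$. This gives the bound $(3p^2|S|^2\mu)^e\le4^{-e}$. Legs multiply it by at most $6p^2|S|^2(e+1)$.

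Expanding $\exp(-\sum_{i<j}t_i^TA_{ij}t_j)$ in the characteristic function of $z_S$ shows that $\sum_\gamma\psi_\gamma$ is its density relative to the standard Gaussian. The second formula follows by integrating by parts twice, since each derivative of the density adds a leg. ∎

## B Proof of Theorem 3.1

Take $\rho=1-1/\Lambda$ and $D\ge1$. Let $\ell=\lceil C_2ND\rceil$ for a large absolute constant $C_2$. By the choice of $c$ and $\kappa$, every fixed power of $\Lambda\ell$ that appears below is at most $\mu^{-\min(c_0,1/4)}$.

### B.1 The certificate

Let $\bar\psi_\gamma=\mathbb E_0[\psi_\gamma\mid y]$. This replaces each $H_k(z_i)$ by $\bar H_k(y_i)=\mathbb E[H_k(z_i)\mid y_i]$, and
$$\bar H_1=0,\qquad\bar H_2=G_i,\qquad\mathbb E\bar H_k=0\quad(k\ge1).\tag{B.1}$$
For $O\subset[n]$, let $\mathbb E^O$ denote expectation after the labels in $O$ are redrawn independently from their marginals. By (3.1), $R_i=d\mathsf Q_i/d\mathsf P_i(\cdot\mid z_i)$ is at most $\Lambda$, and
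$$\mathbb E^Of(y)=\mathbb E\Big[f(y)\prod_{i\in O}R_i\Big].\tag{B.2}$$

Let $f$ depend on at most $\mu^{-1/4}$ labels. Lemma A.5 gives $\mathbb E^Of=\sum\mathbb E_0[f\bar\psi_\gamma]$, summed over graphs that avoid $O$. We may let $\gamma$ range over all of $[n]$, because by (B.1) a vertex on which $f$ does not depend kills the term.

For $\Phi\subset O$, take this expansion of $\mathbb E^\Phi f$ and separate the components that meet $O$ from the others. This gives
$$\mathbb E^Of=\mathbb E^\Phi f-\sum_\gamma\mathbb E^{O\cup V(\gamma)}[f\bar\psi_\gamma],\tag{B.3}$$
where $\gamma$ is nonempty, avoids $\Phi$, and has every component meeting $O$. In the same way, for bounded $f$,
$$\mathbb E[f\tau]=X^T\mathcal L(f)X,\qquad\mathcal L(f)=\sum_{\gamma_0}\mathbb E^{V(\gamma_0)}[f\bar\psi_{\gamma_0}],\tag{B.4}$$
where $\gamma_0$ is legged and each of its components contains a leg.

A graph *passes through* a vertex if that vertex has no leg and exactly two edges, which lead to distinct neighbors. It *freezes* its other vertices.

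A *stack* is a sequence $\Gamma=(\gamma_0,\dots,\gamma_r)$ of *layers*. The layer $\gamma_0$ is as in (B.4). Each later layer is a nonempty graph that avoids all vertices frozen earlier, and each of its components meets an earlier layer.

Write $V(\Gamma)$ for the vertices, $\Phi(\Gamma)$ for the frozen vertices and $|\Gamma|$ for the number of edges. Put $\Psi_\Gamma=(-1)^r\prod_a\bar\psi_{\gamma_a}$. The certificate is
$$U=\sum_{|\Gamma|\le\ell}\Psi_\Gamma\prod_{i\in\Phi(\Gamma)}R_i .$$

Call $\Gamma$ *terminal* if $|\Gamma|>\ell$ but its layers other than the last have at most $\ell$ edges in total. Let $f$ be bounded and depend on at most $D$ labels. Start from (B.4). Whenever a term has $|\Gamma|\le\ell$, apply (B.3) to it with $O=V(\Gamma)$ and $\Phi=\Phi(\Gamma)$. Each new layer adds an edge, so the recursion stops. By (B.2),
$$\mathcal L(f)-\mathbb E[fU]=\sum_{\Gamma\text{ terminal}}\mathbb E^{V(\Gamma)}[f\Psi_\Gamma].\tag{B.5}$$
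For $O\subset[n]$, let $U_O$ be the sum of $\Psi_\Gamma$ over terminal stacks that avoid $O$ and have $|\Gamma|\le\ell^2$.

### B.2 Its norm

**Proposition B.1.** We have $\mathbb E\|U\|_F^2\le\Lambda^C(n+n^2\sqrt\mu)$, and $\mathbb E\|U\|_F^2\le\Lambda^Cn$ for even channels. For every $O$, we have $\mathbb E_0\|U_O\|_F^2\le\Lambda^Cn^2\rho^{\ell/2}$.

*Proof.* Expand $\|U\|_F^2$ over pairs of stacks with the same leg positions. Apply Lemma A.5 on the union of their vertices, which adds a *Mehler graph*. There are at most $n^{C\ell}$ pairs, each with $L^2$ norm at most $n^{C\ell}$ by (M). So Mehler graphs with more than $\ell^2$ edges contribute at most $n^{C\ell}2^{-\ell^2}\le1$, and we discard them.

Give each layer of each stack its own color, and give the Mehler graph one more. Mark the leg vertices, so that $J\le2$. Group the terms by the isomorphism type of the colored multigraph, which we call a *diagram*. A diagram contributes an injective sum as in Appendix A.2, times a coefficient of modulus at most 1. Its vertex tensors are expectations under $\mathbb E_0$.

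**Vanishing diagrams.** We discard a diagram if any of the following occurs, since it then contributes zero.

- (Z1) A vertex has degree 1 in some layer, counting legs. Indeed $\bar H_1=0$.
- (Z2) A vertex lies in only one layer of the two stacks, and that layer freezes it. Indeed $\mathbb E_0[\bar H_kR_i\mid z_i]=\int\bar H_k\,d\mathsf Q_i=0$, whatever Mehler edges are present.
- (Z3) A vertex lies in only one layer, which passes through it, and has at most one Mehler edge. Indeed $\mathbb EG_i=0$ and $\mathbb E[G_i\otimes z_i]=0$.

Every unmarked vertex now has degree at least 4.

**Adding the root.** Attach the root at the two leg positions, with constant unit vectors. This costs a factor $n$.

If the two positions differ, also join them by the light matrix with off-diagonal entries $1/n$. This costs another factor $n$. By (Z1), each marked vertex then has an edge from each stack, so its degree is at least 4. Lemma A.4 will therefore supply the factor $\sqrt\mu$.

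For even channels, $\bar H_k=0$ for odd $k$. Then $\gamma_0$ connects its two legs, and we omit the extra edge. In every case, the root and the marked vertices lie on a common cycle.

**There is no bridge.** A bridge would cut off a set $Y$ of unmarked vertices. Every vertex of a layer is connected to a marked vertex by edges of that layer and of earlier layers of its stack. So the bridge belongs to some layer $\gamma_a$, and $Y$ meets neither the earlier layers nor the other stack.

The $\gamma_a$-degrees in $Y$ have an odd sum. Hence some vertex of $Y$ has odd degree in $\gamma_a$. It is frozen, so no later layer contains it. This is case (Z2). Thus (N1) holds.

**Links.** A link has two colors, each of degree 2. If both pass through, its tensor is $\mathbb E[G_i\otimes G_i]$ or $\mathbb E[G_i\otimes H_2(z_i)]$. Both equal $\mathcal F_i$, and we declare the link standard.

Otherwise, each color forms a double edge on its own side, so any layer among the two freezes the vertex. The two colors cannot be layers of the same stack. By (Z2), neither is the Mehler color. So there is one from each stack, and no path within a single stack can cross this link.

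A chain contains at most two such links. With three, the middle one could not be connected to a marked vertex within its stacks. Therefore $\sigma\le s+4\cdot2\cdot s/4=3s$.

**Summation.** Consider diagrams with $e$ colored edges. The two colors are constant along a run of standard links. A diagram is therefore determined by its nonstandard vertices, the connections and colors of their half-edges, and the lengths of the runs. For given $e$ and $\sigma$, this leaves at most $(e+2)^{C\sigma}$ diagrams.

By (M), $\Theta\le(\Lambda(e+2))^{C\sigma}$. Also $4v_*\ge2e-\sigma$, so $\rho^{v_*}\le2^\sigma\rho^{e/2}$. Apply Lemma A.4 with $\eta=(\Lambda(e+2))^{-C'}$, where $C'$ is large enough to make the sum over $\sigma$ geometric. Apart from the prefactor $n$ or $n^2\sqrt\mu$, the total is at most
$$\sum_e(\Lambda(e+2))^C\rho^{e/2}\le\Lambda^{C}.$$

For $\mathbb E_0\|U_O\|_F^2$ the same argument applies, with no Mehler edges and no factors $R_i$. Case (Z2) still vanishes, by (B.1). Avoiding $O$ multiplies the vertex tensors by indicators, which Lemma A.4 allows. Now $2\ell<e\le2\ell^2$, which gives the factor $\rho^{\ell/2}$. ∎

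### B.3 The remainder

Let $f$ be bounded and depend on $y_S$, with $|S|\le D$. Write $\|f\|_0^2=\mathbb E_0f^2$. For $S'\subset S$, let $f_{S'}$ be the average of $f$ over the true joint law of $y_{S\setminus S'}$. Lemma A.5 and Cauchy–Schwarz give $\|f_{S'}\|_0\le2n\|f\|_0$. If $V(\Gamma)\cap S=S'$, then
$$\mathbb E^{V(\Gamma)}[f\Psi_\Gamma]=\mathbb E_0[f_{S'}\Psi_\Gamma].$$

First consider terminal stacks with $|\Gamma|>\ell^2$. Such a term vanishes unless the last layer lies within $S$ and the vertices of the earlier layers, a set of size at most $4\ell$. The earlier layers have at most $n^{C\ell}$ choices, each of $L^4$ norm at most $n^{C\ell}$. By Lemma A.5, these terms total at most $n^{C\ell}2^{-\ell^2/2}\|f\|_0$.

For the other terminal stacks, inclusion–exclusion shows that those with $V(\Gamma)\cap S=S'$ sum to $\sum_{S\setminus S'\subset O\subset S}(-1)^{|O\cap S'|}U_O$. Hence (B.5) and Proposition B.1 give
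$$\|\mathcal L(f)-\mathbb E[fU]\|_F\le\big(3^Dn^C\rho^{\ell/4}+n^{C\ell}2^{-\ell^2/2}\big)\|f\|_0\le n^{-20D}\|f\|_0,\tag{B.6}$$
once $C_2$ is large.

### B.4 Conclusion

It suffices to treat a finite sum $F$ of bounded functions of at most $D$ labels, with $\mathbb E\|F\|_F^2=1$. Choose a value of $z$ for which $\mathbb E[\|F\|_F^2\mid z]\le1$. Given this $z$, the labels are independent.

Take the Hoeffding decomposition $F=\sum_{|S|\le D}F_S$ under this product measure. It is an identity at every point, and each $F_S$ is a bounded function of $y_S$. By orthogonality and (3.1), $\mathbb E_0\|F_S\|_F^2\le\Lambda^D$.

Apply (B.6) to each entry of each $XF_SX^T$ and sum. This gives
$$\mathbb E\langle F,\tau\rangle\le\mathbb E\langle XFX^T,U\rangle+1\le(1+\Lambda)\sqrt{\mathbb E\|U\|_F^2}+1 .$$
Finally, $m\ge\mathrm{rank}(X)\ge np/(1+\Lambda)$. Proposition B.1 now yields both bounds of Theorem 3.1. ∎

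## C Proofs of Theorems 3.2 and 3.3

### C.1 Removing the signal

Define $Z:\mathcal H\to\mathbb R^{np}$ by $(ZM)_i=M_iz_i$, and set
$$A_0=A-Z\mathcal BZ^T,\qquad L_0=A_0\hat G,\qquad\Delta_j=Z^T\hat GL_0^jZ-1_{j=0}\,\mathcal F .$$
Each $\Delta_j$ is symmetric, $\Delta_0$ is block diagonal with mean zero, and
$$(A_0)_{ij}=A_{ij}\,(1-z_i^TA_{ij}z_j).\tag{C.1}$$

A *word* is a product $\mathcal W=K_0E_1K_1\cdots E_TK_T$ with $T\ge1$. Each $E_t$ is $A_0$ or a deterministic $\Lambda^C$-heavy operator on $\mathcal H$. Each position $t$ is of one of three kinds.

- *Ordinary:* $K_t=\hat G$, between two factors $A_0$.
- *End:* $K_t$ is $\hat GZ$ or $Z^T\hat G$ between $A_0$ and a heavy factor, or $K_t=\Delta_0$ between two heavy factors.
- *Marked:* $K_t$ is a product of at most four of $\hat G,Z,Z^T$, possibly the identity. Positions $0$ and $T$ are marked.

**Lemma C.1.** If $T\le\mu^{-c}$ and the word has $J$ marked positions and $e$ end positions, then
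$$\|\mathbb E\mathcal W\|\le\rho^{T/2}\min\big\{(\Lambda T)^{CJ},\ \mu^{ce-CJ}\big\}.$$

*Proof.* Expand $\varphi^T\mathcal W\varphi'$, for unit vectors $\varphi,\varphi'$, as a sum over walks. Expand (C.1), and apply Lemma A.5 on the visited sites. Both expansions add *extra* $A$-edges. Terms with more than $TN^2$ extra edges total at most $n^{CT}2^{-TN^2/2}$, which is negligible against either bound.

A diagram records which positions share a site, together with the extra edges and their origin. Attach the root by $\varphi$ and $\varphi'$, and mark every vertex that contains a marked position. The walk closes through the root and visits every vertex, so (N1) holds.

Since $\mathbb EG_i=0$ and $\mathbb E[G_i\otimes z_i]=0$, diagrams that violate (N2) vanish. So do those with a vertex consisting of a single $\Delta_0$ position and no extra edge.

**Cancellation.** Call an $A_0$-step *removable* if its endpoints are unmarked, visited once, of degree 4, and joined by exactly one extra edge. That edge may come from Mehler's formula, with sign $+$, or from (C.1), with sign $-$.

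The vertex tensors agree in the two cases, because $H_1(z)=z$ and $\mathbb E[G_i\otimes H_2(z_i)]=\mathbb E[G_i\otimes z_i\otimes z_i]$. Switching the origin at the first removable step is thus a sign-reversing involution. We discard all diagrams that have a removable step.

**Links.** The remaining links are of three types.

1. The walk passes through twice. The tensor is $\mathcal F_i$, and we declare the link standard.
2. The walk turns back at every visit. A chain has at most two of these, since the walk starts outside the chain and reaches every vertex.
3. The walk passes through once. Then one bond consists of an $A_0$-step and an extra edge. Its other endpoint is not a link, as the step is not removable. There are at most $s/2$ of these.

Hence $\sigma\le5s$. Also $\sigma\ge e$, $\rho^{v_*}\le\Lambda^\sigma\rho^{T/2}$, and $\Theta\le(\Lambda\sigma)^{C\sigma}$.

**Summation.** At most $\sigma$ positions lie at nonstandard vertices. These positions, their grouping into vertices, and the extra edges have at most $(T+\sigma)^{C\sigma}$ choices.

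The other positions form at most $\sigma$ runs, and each of them shares its site with exactly one partner. Both visits pass through, so the partners along a run are determined by the first partner and a direction. In total there are at most $(T+\sigma)^{C\sigma}$ diagrams with a given $\sigma$. Lemma A.4 bounds their sum by
$$\rho^{T/2}\sum_{e\le\sigma\le CTN^2}(\Lambda(T+\sigma))^{C\sigma}\eta_\sigma^{\sigma-CJ}.$$
Choosing $\eta_\sigma=(\Lambda(T+\sigma))^{-C'}$ gives the first bound, since $J\le T+1$. Choosing $\eta_\sigma=\mu^{c_0}$ gives the second. ∎

Let $(\mathcal JM)_i=n^{-1}\sum_jM_j$. This operator is heavy, because $1/n\le\mu^2$.

**Lemma C.2.** Outside an event of probability $e^{-N^3}$, we have $\|Z\|,\|\hat G\|\le N^C$, and for all $j\le N^2$ and $\mathcal N,\mathcal N'\in\{\mathcal B,\mathcal J\}$,
$$\|L_0^j\|\le N^C\rho^{j/2},\qquad\|\mathcal N\Delta_j\mathcal N'\|\le\mu^c\rho^{j/2}.$$

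*Proof.* The first two bounds follow from Gaussian tails and Jensen's inequality. Let $q=\lceil N^3\rceil$. The word $(L_0^j(L_0^j)^T)^q$ has $J=2q+1$. The word $(\mathcal N\Delta_j\mathcal N'^2\Delta_j\mathcal N)^q$, with adjacent heavy factors merged, has $J=2$ and $e\ge2q$. Bound each expected trace by $np^2\|\mathbb E\mathcal W\|$, and apply Lemma C.1, Markov's inequality and a union bound. ∎

### C.2 The resolvent

Work on the event of Lemma C.2. Submultiplicativity gives $\|L_0^j\|\le N^C\rho^{j/2}(1+1/N)^j$ for all $j$. For $|\lambda|\ge\sqrt\rho\,(1+1/(4\Lambda))$, define $R_0=(\lambda-L_0)^{-1}$ and $\Delta=\sum_j\lambda^{-j}\Delta_j$. Then
$$Z^T\hat GR_0Z=\lambda^{-1}(\mathcal F+\Delta),\qquad\|R_0\|,\|\Delta\|\le N^C,\qquad\|\mathcal B\Delta\mathcal B\|\le\mu^c .$$

Suppose that $\mathcal S=(\lambda-\mathcal T)^{-1}$ has norm at most $N^C$. Since $\mathcal S\mathcal B=\mathcal B\mathcal S^T$,
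$$\|(\mathcal S\mathcal B\Delta)^2\|=\|\mathcal S(\mathcal B\Delta\mathcal B)\mathcal S^T\Delta\|\le\tfrac12 .$$
So $\mathcal S_t=(\lambda-\mathcal T-t\mathcal B\Delta)^{-1}$ exists for $t\in[0,1]$ and has norm at most $N^C$. From $L=L_0+Z\mathcal BZ^T\hat G$, the determinant lemma and Woodbury's identity give
$$\det(\lambda-L)=\lambda^{-np^2}\det(\lambda-L_0)\det(\lambda-\mathcal T-\mathcal B\Delta),\tag{C.2}$$
$$(\lambda-L)^{-1}=R_0+\lambda R_0Z\mathcal S_1\mathcal BZ^T\hat GR_0,\qquad\mathcal S_1\mathcal B-\mathcal S\mathcal B=\mathcal S_1(\mathcal B\Delta\mathcal B)\mathcal S^T.\tag{C.3}$$

**Proof of Theorem 3.3.** Part 1 follows from (C.2). For part 2, the analytic functions $\det(\lambda-\mathcal T-t\mathcal B\Delta)$, $t\in[0,1]$, do not vanish on the boundary of the disc. By the argument principle, they all have the same number of zeros inside it. ∎

### C.3 Proof of Theorem 3.2

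**Decomposition.** For $|\lambda|\ge\rho(1+1/k)$, Lemma A.3 gives $\|\mathcal S\|\le\Lambda^Ck$, so Appendix C.2 applies. Integrate $\lambda^k$ times (C.3) over the circle $|\lambda|=\rho(1+1/k)$. With $Y_a=\hat GL_0^aZ$, we obtain on the good event
$$F=X^TF_*X+\mathcal E,\qquad F_*=\rho^{-k}\sum_{a+j+b=k-1}Y_a\mathcal T^j\mathcal BY_b^T,\qquad\|\mathcal E\|\le\mu^c,\quad\|\mathcal E\|_F\le h.\tag{C.4}$$
The term $\rho^{-k}L_0^k$ has norm at most $n^{-10}$ when $C_1$ is large. For the Frobenius bound we also used $\|\mathcal B\|_F\le ph$ and
$$\|\mathcal B\Delta\mathcal B\|_F^2\le\|\mathcal B\Delta\mathcal B\|\,\|\Delta\|\,\|\mathcal B\|_F^2 .$$
The error has the form $\mathcal E=X^T\mathcal E'X$ with $\|\mathcal E'\|\le\mu^c$.

By (M), the fourth moments of $\|F\|_F$ and $w^TFw$ are at most $n^C(\Lambda k)^{Ck}\le e^{N^2}$. The bad event is therefore negligible in all expectations below.

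**Norm.** For $a\ge1$, $(Y_a^TY_a)^2$ is a word with $T=4a$ and $J=5$. Hence
$$\|\mathbb E(Y_a^TY_a)^2\|\le(\Lambda(a+1))^C\rho^{2a},$$
which also holds for $a=0$. For deterministic $\mathcal M$, Cauchy–Schwarz gives
$$\mathbb E\|Y_a\mathcal MY_b^T\|_F^2=\mathbb E\langle Y_a^TY_a\mathcal M,\ \mathcal MY_b^TY_b\rangle\le(\Lambda(a+1)(b+1))^C\rho^{a+b}\|\mathcal M\|_F^2 .$$
Since $\|\mathcal T^j\mathcal B\|_F\le\Lambda^C\rho^jh$,
$$\sqrt{\mathbb E\|F_*\|_F^2}\le\Lambda^Ch\sum_{a,b\ge0}((a+1)(b+1))^C\rho^{-(a+b)/2}\le\Lambda^Ch .$$
With (C.4), this proves $\mathbb E\|F\|_F^2\le\Lambda^Ch^2$.

**Signal.** We have $Xw=Z\mathbf 1$ and $\mathbf 1=\mathcal J\mathbf 1$. Therefore
$$(Xw)^TY_a=\mathbf 1^T(1_{a=0}\,\mathcal F+\mathcal J\Delta_a).$$
The operator $\mathcal T^j\mathcal B$ begins and ends with $\mathcal B$. By Lemma C.2, the terms of $w^TFw$ that contain a factor $\Delta_a$ or $\Delta_b$ total $O(n\mu^c)$. So does the term from $\mathcal E$. Thus, on the good event,
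$$w^TFw=\rho^{-k}\langle\mathbf 1,\mathcal F\mathcal T^k\mathbf 1\rangle+O(n\mu^c).$$
Since $\mathcal B\mathbf 1\preceq\Lambda^2\mathbf 1$, Definition 2.2 gives
$$\langle\mathbf 1,\mathcal F\mathcal T^k\mathbf 1\rangle\ge\Lambda^{-2}\langle\mathbf 1,\mathcal T^{k+1}\mathbf 1\rangle\ge\Lambda^{-3}n\rho^k .$$
Hence $w^TFw\ge\Lambda^{-4}n$ on the good event.

The rank of $F$ is at most $np$, and $h\le\Lambda^C\mu\sqrt n$. So $\mathbb E|\mathrm{Tr}F|\le\Lambda^Cn\mu$, and $\mathbb E\langle F,\tau\rangle\ge\Lambda^{-C}n$. As $F$ has degree at most $k+1$, the bound on $\mathrm{Corr}_{k+1}$ follows.

**The vector estimator.** Given $F$ and $w$, the variable $\langle F\xi,w\rangle$ is a centered Gaussian with standard deviation $\|Fw\|\ge w^TFw/\|w\|$. Its modulus exceeds $\sqrt t\,\|Fw\|$ with probability at least $1-\sqrt t$. By Markov's inequality, $\|F\xi\|\le\Lambda^Ch/\sqrt t$ with probability at least $1-t$. Finally, $\|w\|^2\le2m$ with probability $1-o(1)$. These three bounds give the last claim. ∎
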